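# Exact convergence exponents for variational regularization with non-negative intensities from Poisson and empirical process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with a Kullback–Leibler data fidelity term with fixed offset, minimized over a ball under the constraint that the fitted intensity $Ff$ is non-negative. For operators that smooth by $u$ derivatives, Simayi, Sprung and Hohage obtained nearly optimal rates when the solution has Besov smoothness $\tau<u$. We determine the worst-case convergence exponent for every $\tau>0$ and every convolution operator of order $u>\max(1,d/2)$ on the $d$-dimensional torus. The exponent is the minimax one precisely for $\tau\le u$ or precisely for $\tau\le u+\frac12$, depending on the operator. The classical range $\tau<2u$ is never covered. Beyond the threshold, one fixed solution forces a polynomial loss for all regularization parameters simultaneously. The main tools are multiscale inequalities for Besov functions near their zeros.

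**Keywords:** Saturation, lower bounds, variational regularization, Poisson process, empirical process, Remez inequality.

## 1. Introduction

Let $F$ be a convolution operator on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ that maps $L^2$ isomorphically onto $H^u$, where $u>\max(1,d/2)$. We want to recover $f^\dagger$ when $g^\dagger=Ff^\dagger$ is a probability density. The data $G_n$ are either the empirical measure of $n$ independent samples from $g^\dagger$, or $1/n$ times a Poisson process with intensity $ng^\dagger$. For a fixed offset $\delta>0$ the estimator is

$$\widehat f_\alpha=\operatorname*{argmin}_{f\in\mathscr B}\Big[\int Ff\,dx-\int\ln(Ff+\delta)\,(dG_n+\delta\,dx)+\frac\alpha2\|f\|^2\Big],\tag{1}$$

where $\|\cdot\|$ is the $L^2$ norm.

Rates for such estimators were proved by Werner and Hohage [15] for Poisson data and by Dunker and Hohage [6] for independent samples. Simayi, Sprung and Hohage [11] came arbitrarily close to the minimax exponent $\tau/(2\tau+2u+d)$ for $f^\dagger\in B^\tau_{2,\infty}$ with $\tau<u$. They require $F(\mathscr B)$ to be a bounded set of non-negative functions. We take the largest such domain in a ball,

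$$\mathscr B=\{f:\ Ff\ge0,\ \|f\|\le R\}.\tag{2}$$

The restriction $\tau<u$ looks like a limitation of variational source conditions, since quadratic Tikhonov regularization stays optimal up to smoothness $2u$. Grasmair [9] and Sprung and Hohage [13] introduced higher order conditions to pass this barrier, and Sprung [12] studied them under statistical noise. For convex constraints, rates under projected source conditions go back to Neubauer [10]; see also [4, 7]. Al-Ghattas [2] showed in finite dimensions that a tighter correct constraint can increase the risk of least squares. To our knowledge, none of this work determines the rate of (1)–(2) for $\tau>u$ when $g^\dagger$ may vanish.

We find the exponent of this rate. Put $A=(FF^*)^{-1}$ and consider the sign condition

$$A\psi(x)\le0\quad\text{for all smooth }\psi\ge0\text{ and all }x\notin\operatorname{supp}\psi.\tag{S}$$

Define the effective smoothness

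$$\sigma=\begin{cases}\tau,&\tau\le u,\\[2pt] \min\{\tau,\ u+\frac12\},&\tau>u\text{ and (S) holds},\\[2pt] u+(\tau-u)\min\Big\{\dfrac u{\tau+u},\ \dfrac1{2(\tau+u-2)}\Big\},&\tau>u\text{ and (S) fails}.\end{cases}\tag{3}$$

On sufficiently large Besov balls, the worst-case error of (1)–(2) with the best $\alpha$ is $n^{-\sigma/(2\sigma+2u+d)+o(1)}$. In the last case of (3) we have $\sigma<\min\{\tau,u+\frac12\}$. Hence the range of smoothness in [11] cannot be extended beyond $u$ in general, even for linear deconvolution. For $F=(1-\Delta)^{-u/2}$ it extends by half a derivative if $u\in[2,3]\cup[4,5]\cup\cdots$, and not at all otherwise.

The reason is that the penalty moves the fitted intensity by about $-\alpha(g^\dagger+\delta)Ag^\dagger$. Near the zeros of $g^\dagger$ the constraint cuts this displacement off, and $F^{-1}$ amplifies the resulting roughness. To quantify this we use a discrete Remez inequality in the spirit of Yomdin [17] and the argument behind Glaeser's inequality [8]. One of our examples rests on the failure of the positive maximum principle above order two, which is known from Courrège [5]. The alternating sign of higher order fractional Laplacians was exploited for other purposes in [1].

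Section 2 contains the noise bound and the optimality conditions. Section 3 proves the inequalities near zeros. Section 4 derives upper and lower bounds, which are combined in Theorem 4.6.

## 2. Preliminaries for the data and the estimator

All functions are real-valued and are identified with periodic functions on $\mathbb R^d$. Fourier coefficients are denoted by $c_\kappa(\cdot)$.

**Assumption 2.1.** *Let $u>\max(1,d/2)$ and $c_\kappa(Ff)=k_\kappa c_\kappa(f)$ with $|k_\kappa|\asymp(1+|\kappa|)^{-u}$. The solution belongs to*

$$\mathscr K=\Big\{f:\ Ff\ge0,\ \int Ff\,dx=1,\ \|f\|_{B^\tau_{2,\infty}}\le\rho\Big\},$$

*and $R\ge2+\sup_{\mathscr K}\|f\|$.*

For $d\ge2$ the condition on $u$ is that of [11]. The operator $A$ has symbol $a(\kappa)=|k_\kappa|^{-2}$, and $\|g\|_A:=\|F^{-1}g\|$ is equivalent to the $H^u$ norm. We abbreviate

$$s=\tau+u,\quad \nu=\tau-u,\quad h=\alpha^{1/(2u)},\quad \Lambda=1+|\ln h|,\quad \gamma=g^\dagger+\delta,\quad w=Ag^\dagger,$$

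$$W=G_n-g^\dagger,\quad \widehat g=F\widehat f_\alpha,\quad v=\widehat g-g^\dagger,\quad E_\alpha=\|\widehat f_\alpha-f^\dagger\|=\|v\|_A.$$

Thus $g^\dagger$ is bounded in $B^s_{2,\infty}$ and $w$ in $B^\nu_{2,\infty}$. Implied constants never depend on $n$, $\alpha$, the data or the scales introduced below. In upper bounds they are uniform over $\mathscr K$.

Let $\|\psi\|_\alpha^2=\|\psi\|^2+\alpha\|\psi\|_A^2$, with dual norm $\|\cdot\|_{\alpha,*}$. The noise level $N_\alpha=\|W\|_{\alpha,*}$ decreases in $\alpha$. Both data models satisfy $\mathbf E|c_\kappa(W)|^2\le1/n$, so

$$\mathbf E N_\alpha^2\le\frac1n\sum_\kappa\frac1{1+\alpha a(\kappa)}\lesssim n^{-1}h^{-d}\qquad(\alpha\le1).\tag{4}$$

For $g\in F(\mathscr B)$ the functions $(g+\delta)^{\pm1}$ are uniformly bounded in the algebra $H^u$. Multiplication by them is therefore bounded in $\|\cdot\|_\alpha$, uniformly in $\alpha$.

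The functional in (1) is continuous and strictly convex. Its unique minimizer satisfies

$$\Big\langle\frac{v-W}{\widehat g+\delta}+\alpha A\widehat g,\ g-\widehat g\Big\rangle\ge0\qquad\text{for all }g\in F(\mathscr B).\tag{5}$$

**Lemma 2.2.** *Let $\tau>u$ and $E_\alpha\le1$. There is a distribution $\Gamma$ with $\|\Gamma\|_{H^{-u}}\lesssim\alpha E_\alpha$ such that*

$$\langle v+\alpha\gamma w,\psi\rangle\ge\langle W-\Gamma,\psi\rangle\tag{6}$$

*for all smooth $\psi\ge0$. Equality holds for every smooth $\psi$, of any sign, on whose support $\widehat g>0$.*

*Proof.* The norm constraint in (2) is inactive. Insert $g=\widehat g+\epsilon(\widehat g+\delta)\psi$ in (5) with small $\epsilon>0$. If $\widehat g>0$ on $\operatorname{supp}\psi$, both signs of $\epsilon$ are allowed. This gives the claim with $\Gamma=\alpha vw+\alpha(\widehat g+\delta)Av$. ∎

## 3. Inequalities for Besov functions near their zeros

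In this section $\tau>u$, so that $s>2$. Polynomials have degree at most $m=\lfloor s\rfloor$.

### 3.1. Local polynomial approximation

Cubes are closed, $cQ$ denotes a concentric dilate of $Q$, and $Q^*=9Q$. Let $e_\varphi(Q)=\min_p\sup_{Q^*}|\varphi-p|$, the minimum being over polynomials. Given an integer $M$, the *children* of a cube are the $M^d$ congruent cubes into which it divides.

**Lemma 3.1.** *For $0<\beta<\frac12$ there are $M\ge2$ and $C_0$ with the following property. If a subset $X$ of a cube $P$ meets more than $M^{d-2\beta}$ children of $P$, then every continuous $\varphi$ satisfies*

$$\sup_{P^*}|\varphi|\le C_0\Big(\sup_X|\varphi|+e_\varphi(P)\Big).$$

*Proof.* It suffices to treat polynomials on the unit cube. By Wongkew [16], the $r$-neighbourhood of the zero set of a non-zero polynomial has volume at most $C(d,m)r$ in this cube. So the zero set meets at most $C'(d,m)M^{d-1}$ children. Choose $M$ with $C'M^{d-1}\le M^{d-2\beta}$.

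If no $C_0$ existed, there would be polynomials with $\sup_{P^*}|p_k|=1$ and $\min_Q|p_k|\to0$ for each $Q$ in a fixed family of more than $M^{d-2\beta}$ children. A limit point of $(p_k)$ would be non-zero and have a zero in each of them, a contradiction. ∎

Fix $\beta$ and $M$. A *scale* is a number $t=M^{-j}$ with $j\in\mathbb N_0$, and $\mathscr Q_t$ is the grid of cubes of side $t$ in $[0,1]^d$. For $\mathscr Z\subset\mathscr Q_t$, numbers $b_Q$ and functions $\varphi$ put

$$|b_Q|_{\mathscr Z}=\Big(t^d\sum_{Q\in\mathscr Z}b_Q^2\Big)^{1/2},\qquad[\varphi]_{\mathscr Z}=\Big|\sup_{Q^*}|\varphi|\Big|_{\mathscr Z},\qquad\|\varphi\|_{(t)}=\|\varphi\|+t^u\|\varphi\|_{H^u}.$$

We write $[\varphi]_t$ for $[\varphi]_{\mathscr Q_t}$. Let $\Pi_t$ be the Fourier projection onto $|\kappa|\le1/t$. Let $(\chi_Q)_{Q\in\mathscr Q_t}$ be a smooth non-negative partition of unity on $\mathbb T^d$ with $\operatorname{supp}\chi_Q\subset2Q$ and $|\nabla^j\chi_Q|\lesssim t^{-j}$.

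**Lemma 3.2.** *The following estimates hold.*

*(i) $[\varphi]_t\lesssim\|\varphi\|_{(t)}$ and $\|\sum_Qb_Q\chi_Q\|_{(t)}\lesssim|b_Q|_{\mathscr Q_t}$.*

*(ii) $|e_\varphi(Q)|_{\mathscr Q_t}\lesssim t^q\|\varphi\|_{B^q_{2,\infty}}$ for $q\in\{u,s\}$.*

*(iii) If $\psi$ is supported in $\bigcup_{Q\in\mathscr Z}2Q$ and $|\nabla^j\psi|\lesssim t^{-j}$ for $0\le j\le m+1$, then*

$$\|\psi\varphi\|_{(t)}\lesssim\Big|\sup_{2Q}|\varphi|\Big|_{\mathscr Z}+t^s\|\varphi\|_{B^s_{2,\infty}}.$$

*Proof.* If $\varphi=\Pi_r\varphi$ with $r\le t$, the Plancherel–Pólya inequality gives $[\varphi]_t\lesssim(t/r)^{d/2}\|\varphi\|$. Summing over frequency bands and using $d/2<q<m+1$, we get the first part of (i) and

$$[\varphi-\Pi_t\varphi]_t+t^{m+1}[\nabla^{m+1}\Pi_t\varphi]_t\lesssim t^q\|\varphi\|_{B^q_{2,\infty}}.\tag{7}$$

Taylor's theorem now gives (ii). The inequality $\|\varphi\|_{(t)}\lesssim\|\varphi\|+t^{m+1}\|\nabla^{m+1}\varphi\|$ gives the second part of (i).

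For (iii), apply the same inequality to $\psi\Pi_t\varphi$. Use Leibniz' rule, (7) and the bound for intermediate derivatives

$$t^j\sup_{2Q}|\nabla^j\Pi_t\varphi|\lesssim\sup_{2Q}|\Pi_t\varphi|+t^{m+1}\sup_{2Q}|\nabla^{m+1}\Pi_t\varphi|.$$

For the remaining part, multiplication by $\psi$ is bounded in $\|\cdot\|_{(t)}$ by interpolation, and $\|\varphi-\Pi_t\varphi\|_{(t)}\lesssim t^s\|\varphi\|_{B^s_{2,\infty}}$. ∎

### 3.2. A one-sided bound under the sign condition

Let $\phi$ be a smooth probability density supported in $[-\frac14,\frac14]^d$. Let $\phi_t$ be the periodization of $t^{-d}\phi(\cdot/t)$, and put $w_t=\phi_t*w$. For $0<\nu<\frac12$ the usual mollifier estimates read

$$\|w-w_t\|+t^u\|w_t\|_{H^u}\lesssim t^\nu.\tag{8}$$

**Proposition 3.3.** *Suppose that (S) holds and $0<\nu<\beta<\frac12$. There is a constant $\lambda>0$ such that $\xi_t=(w_t-\lambda t^{-2u}g^\dagger)_+$ satisfies $[\xi_t]_t\lesssim t^\nu$ at all scales.*

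*Proof.* Summing the Fourier series gives $|A\phi_t|\lesssim t^{-2u-d}$. By (S), $A\phi_t\le0$ outside $\operatorname{supp}\phi_t$. Since $w_t=(A\phi_t)*g^\dagger$ and $g^\dagger\ge0$,

$$w_t\le C_1t^{-2u}\sup_{Q^*}g^\dagger\quad\text{on each }Q\in\mathscr Q_t.\tag{9}$$

Set $\lambda=2C_0C_1$ and $X_t=|\sup_Q\xi_t|_{\mathscr Q_t}$. Let $T=Mt\le1$ and $P\in\mathscr Q_T$. If $P\cap\{\xi_T>0\}$ meets at most $M^{d-2\beta}$ children $Q$ of $P$, then

$$t^d\sum_{Q\subset P}\sup_Q\xi_T^2\le M^{-2\beta}\,T^d\sup_P\xi_T^2 .$$

Otherwise Lemma 3.1 applies to this set. On it, (9) gives $g^\dagger\le(2C_0)^{-1}\sup_{P^*}g^\dagger$. Hence $\sup_{P^*}g^\dagger\le2C_0e_{g^\dagger}(P)$, and (9) yields $\xi_T\le\lambda T^{-2u}e_{g^\dagger}(P)$ on $P$.

Now sum over $P$ and use $\xi_t\le\xi_T+|w_t-w_T|$. Lemma 3.2 and (8) give

$$X_t\le M^{-\beta}X_{Mt}+Ct^\nu .$$

Since $X_1\lesssim1$ and $M^{\nu-\beta}<1$, iteration gives $[\xi_t]_t\lesssim X_t\lesssim t^\nu$. ∎

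### 3.3. A bound for arbitrary convolution operators

Let $\alpha\le1$ and $\ell=\alpha^{1/s}\ge h$. Here, and when the result is applied, we round $h$ and $\ell$ down to scales, which only affects constants. Put

$$\theta=\nu\min\Big\{\frac us,\frac1{2(s-2)}\Big\},\qquad y=g^\dagger-\alpha\gamma\,\Pi_\ell w,\qquad y_-=\max(-y,0).$$

Since $B^s_{2,\infty}$ is an algebra and $g^\dagger\ge0$,

$$\|y\|_{B^s_{2,\infty}}\lesssim1+\alpha\ell^{-2u}\lesssim1,\qquad y_-\lesssim\alpha|\Pi_\ell w|.\tag{10}$$

Let $b(r)=\ell(\ell/r)^{(s-2)/2}$, so that $b(r)^2r^{s-2}\asymp\alpha$. Define $L\ge\ell$ by $b(L)=h$. Then $h/\ell\asymp h^{\nu/s}$ and $h/L=(h/\ell)^{s/(s-2)}$, whence

$$\max\{(h/\ell)^u,(h/L)^{1/2}\}\asymp h^\theta,\qquad\ell^\nu\lesssim h^\theta.\tag{11}$$

**Proposition 3.4.** *Let $0<\varepsilon<1$ and $\beta=(1-\varepsilon)/2$. Let $\mathscr Z_t$ consist of the cubes of $\mathscr Q_t$ that contain a zero of $y$. Then*

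$$(h/t)^u\,[y_-]_{\mathscr Z_t}\lesssim\alpha h^{\theta-\varepsilon}\qquad(h\le t\le\ell).$$

*Proof. Step 1: counting.* Write $e=e_y$, except that on the unit cube we use the zero polynomial and put $e=\|y\|_\infty$. Call a grid cube *full* if it is the unit cube or if more than $M^{d-2\beta}$ of its children contain a zero of $y$. By Lemma 3.1, a full cube $P$ satisfies $\sup_{P^*}|y|\lesssim e(P)$.

For $Q\in\mathscr Z_t$ let $Q_r$ be its ancestor of side $r\ge t$. Let $r_Q$ be the smallest $r\ge t$ for which $Q_r$ is full, and put $\mathscr Z_{t,r}=\{Q\in\mathscr Z_t:r_Q\ge r\}$. A cube of $\mathscr Q_r$ contains at most $M^d(r/t)^{d-2\beta}$ members of $\mathscr Z_{t,r}$, because none of their ancestors of side less than $r$ is full. Consequently, for $r'\ge t$ and any numbers $(z_P)_{P\in\mathscr Q_{r'}}$,

$$|z_{Q_{r'}}|_{\mathscr Z_{t,r}}\lesssim\Big(\frac t{\min(r,r')}\Big)^\beta|z_P|_{\mathscr Q_{r'}}.\tag{12}$$

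For each $Q$ put $H_r=e(Q_r)/r^2$ and $D=\sup_{Q_\ell^*}y_-$. We claim that

$$|H_r|_{\mathscr Z_{t,r}}\lesssim(t/r)^\beta r^{s-2}\quad(r\ge t),\qquad|D|_{\mathscr Z_{t,r}}\lesssim\Lambda\alpha\big((t/r)^\beta+\ell^\nu\big)\quad(r\ge\ell).\tag{13}$$

The first bound follows from (12) and Lemma 3.2(ii). For the second, split $\Pi_\ell w=\sum_{\ell\le r'\le1}\omega_{r'}$ into frequency bands with $[\omega_{r'}]_{r'}\lesssim r'^{\,\nu}$. By (10), $D\lesssim\alpha\sum_{r'}\sup_{Q_{r'}^*}|\omega_{r'}|$. Apply (12) to each term and note that $r'^{\,\nu}(t/\min(r,r'))^\beta\le\ell^\nu+(t/r)^\beta$.

*Step 2: a pointwise bound.* Fix $Q\in\mathscr Z_t$ and a zero $z\in Q$. Let $H=\max_{t\le r\le r_Q}H_r$, and let $p_r$ be the approximating polynomial on $Q_r^*$. For $r<r_Q$ we have $|p_r-p_{Mr}|\lesssim Hr^2$ on $Q_r^*$. Also $|p_{r_Q}|\lesssim Hr_Q^2$ on $Q_{r_Q}^*$. Markov's inequality for polynomials and telescoping give, for every scale $b\in[t,r_Q]$,

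$$\sup_{Q_b^*}|\nabla^2p_b|\lesssim\Lambda H,\qquad|\nabla p_t(z)-\nabla p_b(z)|\lesssim Hb.$$

Moreover, $|p_b(z)|\le Hb^2$, and $p_b\ge-\sup_{Q_b^*}y_--Hb^2$ on $Q_b^*$. Move from $z$ a distance $b$ in the direction $-\nabla p_b(z)$. Taylor's formula shows that $b|\nabla p_b(z)|\lesssim\sup_{Q_b^*}y_-+\Lambda Hb^2$. Expanding $p_t$ at $z$, we conclude that

$$\sup_{Q^*}|y|\lesssim\frac tb\sup_{Q_b^*}y_-+\Lambda Htb.\tag{14}$$

Let $H'=\max_{t\le r\le\min(r_Q,\ell)}H_r$. If $r_Q\le\ell$, take $b=r_Q$ in (14). Since $Q_b$ is full, the result is at most $C\Lambda H't\ell$.

If $r_Q>\ell$, let $r$ maximize $H_r$ over $[\ell,r_Q]$, so that $H\le H'+H_r$. When $b(r)\ge t$, use (14) with $b(r)$ rounded down to a scale. When $b(r)<t$, use $\sup_{Q^*}y_-\le D$. In all cases

$$\sup_{Q^*}y_-\lesssim\Lambda H't\ell+\sum_{\ell\le r\le r_Q}\min\Big(1,\frac t{b(r)}\Big)\big(D+\Lambda H_rb(r)^2\big).$$

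*Step 3: summation.* By (13), $|H'|_{\mathscr Z_t}\lesssim\Lambda\big(t^{s-2}+(t/\ell)^\beta\ell^{s-2}\big)$. Also $(t/r)^\beta\le h^{-\varepsilon/2}(t/r)^{1/2}$. Therefore

$$(h/t)^u[y_-]_{\mathscr Z_t}\lesssim\Lambda^2\Big(h^ut^{\tau-1}\ell+\alpha\ell^\nu+\alpha h^{-\varepsilon/2}\sup_{r\ge\ell}\Theta(r)\Big),$$

where $\Theta(r)=(h/t)^u(t/r)^{1/2}\min(1,t/b(r))$. As $\tau>1$, the first term in the bracket is at most $h^u\ell^\tau\asymp\alpha(h/\ell)^u$. By (11) it remains to show that $\Theta(r)\lesssim h^\theta$.

For $r\ge L$ we have $\Theta(r)\le(h/L)^{1/2}$. For $\ell\le r\le L$ put $q=\min(u,\frac32)$. From $\min(1,x)\le x^{q-1/2}$ we get

$$\Theta(r)\le(h/b(r))^q\,(b(r)/r)^{1/2}.$$

The right side is a multiple of a power of $r$. It is thus bounded by the larger of its endpoint values $(h/\ell)^q$ and $(h/L)^{1/2}$. If $q=u$, (11) finishes the proof. Otherwise $s>3$, and then $(h/\ell)^{3/2}\le(h/L)^{1/2}$. ∎

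## 4. Convergence rates for Poisson and empirical process data

### 4.1. Known minimax rates

The spectral cut-off $F^{-1}\Pi_tG_n$ has squared risk $O(t^{2\tau}+n^{-1}t^{-2u-d})$ on $\mathscr K$. The matching lower bound is classical and follows from Assouad's lemma near the uniform density; see [14, Chapter 2] for the method and [3] for Poisson inverse problems. Thus, for all $\tau>0$ and sufficiently large $\rho$,

$$\inf_{\widetilde f}\sup_{f^\dagger\in\mathscr K}\mathbf E\big[\|\widetilde f-f^\dagger\|^2\big]^{1/2}\asymp n^{-\tau/(2\tau+2u+d)},\tag{15}$$

where the infimum is over all estimators.

### 4.2. Upper bounds

We compare $\widehat g$ with an approximate solution of the noise-free optimality conditions.

**Lemma 4.1.** *Let $\tau>u$ and $\alpha\le1$. Let $g'=g^\dagger+v'\in H^u$ and $\mu\in L^2$ be non-negative with $\mu g'=0$. Then*

$$h^uE_\alpha\lesssim N_\alpha+\eta,\qquad\eta:=\|v'+\alpha\gamma w-\mu\|+h^u\|v'\|_A.$$

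*Proof.* If $\eta>h^u$, use $E_\alpha\le2R$. Otherwise $g'\in F(\mathscr B)$, and (5) gives for $z=\widehat g-g'$

$$\int\frac{\gamma z^2\,dx}{(\widehat g+\delta)(g'+\delta)}+\alpha\|z\|_A^2\le\Big\langle W,\frac z{\widehat g+\delta}\Big\rangle-\Big\langle\frac{v'}{g'+\delta}+\alpha w+\alpha Av',z\Big\rangle.\tag{16}$$

The left side is at least $c\|z\|_\alpha^2$. On the right, write

$$\frac{v'}{g'+\delta}+\alpha w=\frac{(v'+\alpha\gamma w-\mu)+\alpha v'w+\mu}{g'+\delta}.$$

Here $\|\alpha v'w\|\lesssim\eta$ and $\mu z=\mu\widehat g\ge0$. So the right side of (16) is at most $C(N_\alpha+\eta)\|z\|_\alpha$. Finally, $h^uE_\alpha\le\|z\|_\alpha+\eta$. ∎

**Proposition 4.2.** *For small $\alpha$ we have $E_\alpha\lesssim h^{-u}N_\alpha+h^p$ in each of the following cases:*

*(i) $\tau<u$ and $p=\tau$;*

*(ii) (S) holds, $u<\tau<u+\frac12$ and $p=\tau$;*

*(iii) $\tau>u$ and $p<u+\theta$.*

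*Proof.* (i) Inequality (16) with $g'=g^\dagger$ does not require $\tau>u$. It gives $h^uE_\alpha\lesssim N_\alpha+\|\alpha w\|_{\alpha,*}$. Since $u<s<2u$,

$$\|\alpha w\|_{\alpha,*}^2\le\sum_\kappa\min\{\alpha^2a(\kappa)^2,\alpha a(\kappa)\}\,|c_\kappa(g^\dagger)|^2\lesssim h^{2s}.$$

(ii) Fix $\beta\in(\nu,\frac12)$. Let $t\asymp h$ be the smallest scale with $t^{2u}\ge\lambda\alpha\|\gamma\|_\infty$, and put $\zeta=\sum_{Q\in\mathscr Q_t}(\sup_{2Q}\xi_t)\chi_Q\ge\xi_t$. Then $\alpha\gamma w_t\le g^\dagger+\alpha\gamma\zeta$, so $g'=g^\dagger-\alpha\gamma(w_t-\zeta)$ is non-negative. Take $\mu=0$ in Lemma 4.1. By (8), Lemma 3.2(i) and Proposition 3.3, $\eta\lesssim\alpha h^\nu=h^{u+\tau}$.

(iii) Use the notation of Section 3.3. Call a grid cube $Q$ *dark* if $y<0$ on $2Q$. Let $\psi_t$ be the sum of $\chi_Q$ over the dark cubes of side $t$. Define

$$\zeta=\sum_{Q\in\mathscr Q_h\text{ not dark}}\Big(\sup_{2Q}y_-\Big)\chi_Q,\qquad g'=(1-\psi_h)y+\zeta,\qquad\mu=y_-\mathbf 1_{\{\psi_h=1\}}.$$

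Then $g'\ge0$ and $\mu g'=0$. Moreover,

$$v'=-\alpha\gamma\Pi_\ell w-\psi_hy+\zeta,\qquad v'+\alpha\gamma w-\mu=\alpha\gamma(w-\Pi_\ell w)+\psi_hy_-\mathbf 1_{\{\psi_h<1\}}+\zeta.$$

If $Q$ is not dark and $y$ is negative somewhere on $2Q$, then $2Q$ contains a zero of $y$. Hence $\|\zeta\|_{(h)}+\|y_-\mathbf 1_{\{\psi_h<1\}}\|\lesssim[y_-]_{\mathscr Z_h}$, and

$$\eta\lesssim\alpha\ell^\nu+\alpha(h/\ell)^u+[y_-]_{\mathscr Z_h}+h^u\|\psi_hy\|_{H^u}.$$

We estimate the last term by telescoping from $\ell$ to $h$. Lemma 3.2(iii) and (10) give $h^u\|\psi_\ell y\|_{H^u}\lesssim\alpha(h/\ell)^u$. For $h\le t<\ell$ and $T=Mt$, write

$$\psi_t-\psi_T=\psi_t(1-\psi_T)-\psi_T(1-\psi_t).$$

Each product is supported in doubles of dark cubes that meet the double of a non-dark cube, all cubes having side $t$ or $T$. The latter double contains a zero of $y$. So the former lies in $Z^*$ for some $Z\in\mathscr Z_T$, and on it $|y|=y_-$. Each $Z$ is used a bounded number of times. Lemma 3.2(iii) yields

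$$h^u\|(\psi_t-\psi_T)y\|_{H^u}\lesssim(h/T)^u\big([y_-]_{\mathscr Z_T}+T^s\big).$$

There are $O(\Lambda)$ scales, and $(h/T)^uT^s\lesssim\alpha(h/\ell)^u$. Proposition 3.4 and (11) give $\eta\lesssim\Lambda\alpha h^{\theta-\varepsilon}$ for arbitrarily small $\varepsilon$. Lemma 4.1 completes the proof. ∎

### 4.3. Lower bounds

In this subsection $\tau>u$, the density $g^\dagger$ is fixed, and constants may depend on it.

**Lemma 4.3.** *There is $c_*=c_*(d,m)>0$ with the following property. Suppose that $w$ is continuous, $c_0>0$ is fixed, $\alpha$ is sufficiently small and $E_\alpha\le1$. Put $y_0=g^\dagger-\alpha\gamma w$. Let $\mathscr U$ be a family of non-overlapping axis-parallel cubes of side $h$, with union $O$.*

*(a) If $y_0\le0$ on $O$, then $\|\widehat g\|_{L^2(O)}\lesssim h^uE_\alpha+N_\alpha+h^s$.*

*(b) Suppose that the centre $z$ of each $U\in\mathscr U$ satisfies $g^\dagger(z)=0$ and $w(z)\ge c_0$, and that $y_0\ge0$ on $\{x\in U:|x_1-z_1|\ge c_*h\}$. Then $\alpha|O|^{1/2}\lesssim h^uE_\alpha+N_\alpha$.*

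*Proof.* Let $V=\widehat g$ in case (a), and $V=\widehat g-y_0=v+\alpha\gamma w$ in case (b). Let $p_U$ be a best uniform polynomial approximation of $V$ on $U$, with error $e_U$, and put $S_U=\sup_U|p_U|$.

By Markov's inequality for polynomials, there is $c_*$ such that $|p_U|\ge S_U/2$ on a closed ball $B_U\subset U$ of radius $c_*h$ on which $|x_1-z_1|\ge c_*h$. Let $\psi_U$ be a rescaled copy of a fixed smooth probability density, supported in $B_U$. Put $r_U=\langle W-\Gamma,\psi_U\rangle$.

The function $\psi=h^d\sum r_U\psi_U$ satisfies $\|\psi\|_\alpha^2\lesssim h^d\sum r_U^2=\langle W-\Gamma,\psi\rangle$. Since $\|\Gamma\|_{\alpha,*}\lesssim h^uE_\alpha$, it follows that

$$\Big(h^d\sum r_U^2\Big)^{1/2}\lesssim N_\alpha+h^uE_\alpha.\tag{17}$$

We claim that $S_U/2-e_U\le|r_U|$. We may assume $S_U>2e_U$. Then $V$ has constant sign on $B_U$, and $|V|\ge S_U/2-e_U$ there.

- In case (a), $\widehat g>0$ on $B_U$. Equality in (6) and $y_0\le0$ give $\langle V,\psi_U\rangle\le r_U$.
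- In case (b) with $V<0$ on $B_U$, (6) gives $r_U\le\langle V,\psi_U\rangle<0$.
- In case (b) with $V>0$ on $B_U$, we have $\widehat g=V+y_0>0$ there, so $r_U=\langle V,\psi_U\rangle$.

This proves the claim, and hence $\sup_U|V|\lesssim e_U+|r_U|$.

Each $U$ lies in $Q^*$ for a grid cube $Q$ of comparable size, and each $Q$ is used a bounded number of times. In case (a) we have $e_U\le e_v(Q)+e_{g^\dagger}(Q)$, so Lemma 3.2(ii) and (17) give the assertion. In case (b), uniform continuity of $\gamma w$ gives $e_U\le e_v(Q)+o(\alpha)$, whereas $V(z)\ge\alpha\delta c_0$. Thus $\alpha\lesssim e_v(Q)+|r_U|$, and we sum in the same way. ∎

**Proposition 4.4.** *Suppose that $\sigma<\tau$. There are a probability density $g^\dagger\in B^s_{2,\infty}$ and $\alpha_0>0$ such that*

$$h^uE_\alpha+N_\alpha\gtrsim\Lambda^{-d}h^{u+\sigma}\qquad\text{whenever }\alpha\le\alpha_0\text{ and }E_\alpha\le1.$$

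*Proof. Case 1: (S) holds, so $\sigma=u+\frac12$.* Let $a_k=a(k,0,\dots,0)$. Since $a_k\asymp k^{2u}$ for $k\ge1$ and $u>1$, some $k\ge1$ satisfies $a_{2k}\ge4a_k$. With $q(x)=1-\cos2\pi kx_1$ we have

$$A(q^2)=\tfrac32a_0-2a_k+\tfrac12a_{2k}>0\quad\text{on }\{x_1=0\}.$$

Let $g^\dagger$ be the normalization of $q^2+\epsilon q$, with $\epsilon>0$ so small that $w>0$ on this hyperplane. Near the hyperplane $g^\dagger\gtrsim x_1^2$, and $\alpha=o(h^2)$. Lemma 4.3(b) therefore applies to cubes centred on it, with $|O|\asymp h$. This gives the lower bound $\alpha h^{1/2}=h^{u+\sigma}$.

*Case 2: (S) fails, so $\sigma=u+\theta$.* There are a smooth $g_0\ge0$ and a cube $\Omega$ on which $g_0=0$ and $Ag_0\ge1$. For $j\ge j_0$, with $j_0$ large, choose cubes $\Omega_j$ of side $j^{-2}$ whose doubles are disjoint and lie in $\Omega$. Let $\chi_j\ge0$ be rescaled copies of one smooth cut-off, equal to $1$ on $\Omega_j$ and supported in $2\Omega_j$. Put

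$$g_j=2^{-js}\chi_j\sin^2(\pi2^jx_1).$$

For every fixed $q\ge0$ we have $\sum_\kappa(1+|\kappa|)^q|c_\kappa(g_j)|\lesssim2^{j(q-s)}$. The choices $q=0$ and $q=s+1$ show that $\sum_{j\ge j_0} g_j\in B^s_{2,\infty}$. The choice $q=2u$ gives $\|Ag_j\|_\infty\lesssim2^{-j\nu}$. Let $g^\dagger$ be the normalization of $g_0+\sum_{j\ge j_0}g_j$. For large $j_0$, the function $w$ is continuous and $w\ge c_0>0$ on $\Omega$.

For each small $\alpha$ we examine two of the cubes $\Omega_j$. In both cases $r=2^{-j}$ satisfies $j\asymp\Lambda$ and $h\ll r\ll j^{-2}$.

First take the smallest $r=2^{-j}$ with $r^{s-2}h^2\ge C\alpha$, where $C$ is a large constant. In $\Omega_j$ the density vanishes on the hyperplanes $x_1\in r\mathbb Z$. At distance at least $c_*h$ from them it exceeds $\alpha\|\gamma w\|_\infty$. Lemma 4.3(b) applies with $|O|\asymp j^{-2d}h/r$ and gives

$$h^uE_\alpha+N_\alpha\gtrsim\Lambda^{-d}\alpha\,h^{\nu/(2(s-2))}.\tag{18}$$

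Next take the largest $r=2^{-j}$ with $r^s\le c\alpha$, where $c$ is so small that $y_0\le0$ on $\Omega_j$. Lemma 4.3(a) bounds $\widehat g$ in $L^2(\frac12\Omega_j)$. Let $\mathrm D$ be the difference operator of order $m+1$ in $x_1$ with step $r/2$. On $\frac14\Omega_j$ we have $|\mathrm Dg^\dagger|\asymp r^s|\cos(2\pi x_1/r)|$, while $\|\mathrm Dv\|\lesssim r^uE_\alpha$. From $g^\dagger=\widehat g-v$ we obtain

$$\Lambda^{-d}\alpha\lesssim r^uE_\alpha+N_\alpha+h^s.$$

The term $h^s=\alpha h^\nu$ can be absorbed on the left. Multiplication by $(h/r)^u\le1$ gives

$$h^uE_\alpha+N_\alpha\gtrsim\Lambda^{-d}\alpha\,h^{u\nu/s}.\tag{19}$$

The larger of (18) and (19) is the assertion. ∎

The next lemma shows that a smaller parameter cannot avoid this bias without paying in variance.

**Lemma 4.5.** *There are $c_1,p_0\in(0,1)$ such that, for small $t>0$ with $nt^d\ge1$, the following holds on an event of probability at least $p_0$:*

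$$n^{-1/2}t^{-d/2}\lesssim t^uE_\alpha+t^s\qquad\text{for all }\alpha\le t^{2u}\text{ with }E_\alpha\le c_1.$$

*Proof.* Fix a cube on which $g^\dagger$ is bounded below by a positive constant. If $c_1$ is small, then $\widehat g>0$ there. Place in it $J\asymp t^{-d}$ functions $\varphi_i=t^{-d/2}(\Delta^m\phi)((\cdot-x_i)/t)$ with disjoint supports.

If $\psi=\sum b_i\varphi_i$ with $\sum b_i^2=1$, then $\|\psi\|_{H^q}\lesssim t^{-q}$ for $|q|\le2m$. By interpolation, $\|\psi\|_{B^{-\nu}_{2,1}}\lesssim t^\nu$. Also $\gamma w\in B^\nu_{2,\infty}$, because $s-d/2>\nu$. Equality in (6) gives

$$\langle W,\psi\rangle=\langle v+\alpha\gamma w+\Gamma,\psi\rangle\lesssim t^uE_\alpha+\alpha t^\nu+\alpha t^{-u}E_\alpha\lesssim t^uE_\alpha+t^s.$$

The supremum of the left side over $(b_i)$ is $n^{-1/2}(\sum Z_i^2)^{1/2}$, where $Z_i=\sqrt n\langle W,\varphi_i\rangle$. In both data models

$$\mathbf EZ_i^2\ge\int\varphi_i^2g^\dagger dx-\Big(\int\varphi_ig^\dagger dx\Big)^2\gtrsim1,\qquad\mathbf EZ_i^4\lesssim1+(nt^d)^{-1}\lesssim1.$$

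Thus $\sum Z_i^2$ has mean at least $cJ$ and second moment at most $CJ^2$. The Paley–Zygmund inequality gives $\sum Z_i^2\ge cJ/2$ with probability bounded away from zero. ∎

### 4.4. The exact exponent

**Theorem 4.6.** *Let Assumption 2.1 hold, fix $\delta>0$ and $\tau>0$, and let $\widehat f_\alpha$ be given by (1)–(2) with Poisson or empirical process data. With $\sigma$ from (3), put $r_n=n^{-\sigma/(2\sigma+2u+d)}$.*

*(i) For $\alpha=n^{-2u/(2\sigma+2u+d)}$ and every $\varepsilon>0$,*

$$\sup_{f^\dagger\in\mathscr K}\mathbf E\big[\|\widehat f_\alpha-f^\dagger\|^2\big]^{1/2}\lesssim n^\varepsilon r_n.$$

*One may take $\varepsilon=0$ if $\tau<u$, or if (S) holds and $u<\tau<u+\frac12$.*

*(ii) If $\sigma<\tau$ and $\rho$ is sufficiently large, there are a fixed $f^\dagger\in\mathscr K$ and $c>0$ such that, for all large $n$, with probability at least $c$,*

$$\inf_{\alpha>0}\|\widehat f_\alpha-f^\dagger\|\ge c\,r_n(\ln n)^{-u-d/2}.$$

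*Under (S), this $f^\dagger$ can be taken to be a trigonometric polynomial.*

*(iii) For sufficiently large $\rho$,*

$$\inf_{\alpha>0}\sup_{f^\dagger\in\mathscr K}\mathbf E\big[\|\widehat f_\alpha-f^\dagger\|^2\big]^{1/2}=n^{-\sigma/(2\sigma+2u+d)+o(1)}.$$

*If (S) holds, this is the minimax exponent exactly for $\tau\le u+\frac12$. If (S) fails, it is the minimax exponent exactly for $\tau\le u$.*

*Proof.* (i) Combine Proposition 4.2 with (4). If $\tau=u$, or if (S) holds and $\tau\ge u+\frac12$, apply part (i) or (ii) of that proposition, respectively, with a smoothness index slightly below $\sigma$.

(ii) Take $g^\dagger$ from Proposition 4.4 and put

$$t=n^{-1/(2\sigma+2u+d)}\ln n,\qquad\omega_n=n^{-1/2}t^{-d/2}=t^{u+\sigma}(\ln n)^{-\sigma-u-d/2}.$$

By (4) and Chebyshev's inequality, there is $C$ such that the event of Lemma 4.5 and the bound $N_{t^{2u}}\le C\omega_n$ hold together with probability at least $p_0/2$. We work on this event. It suffices to consider $\alpha$ with $E_\alpha\le c_1$.

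If $h\le t$, then $t^s=o(\omega_n)$ because $\tau>\sigma$. Lemma 4.5 gives $E_\alpha\gtrsim t^{-u}\omega_n=r_n(\ln n)^{-u-d/2}$.

If $h>t$ and $\alpha\le\alpha_0$, then $\Lambda\lesssim\ln n$. Since $\sigma+u+d/2>d$, we have $N_\alpha\le C\omega_n=o(\Lambda^{-d}h^{u+\sigma})$ uniformly in $\alpha$. Proposition 4.4 gives $E_\alpha\gtrsim t^\sigma(\ln n)^{-d}$, which exceeds the required bound.

If $\alpha>\alpha_0$, then (5) with $g=0$ gives $\alpha_0\|\widehat f_\alpha\|^2\lesssim E_\alpha+N_1$. Since $\|\widehat f_\alpha\|\ge\|f^\dagger\|-E_\alpha$ and $N_1\le C\omega_n\to0$, it follows that $E_\alpha\gtrsim1$.

(iii) The upper bound is (i). The lower bound follows from (ii) if $\sigma<\tau$ and from (15) if $\sigma=\tau$. The thresholds can be read off from (3). ∎

**Example 4.7.** Let $F=(1-\Delta)^{-u/2}$, which is convolution with a probability density. For smooth $\psi$ and $x\notin\operatorname{supp}\psi$,

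$$A\psi(x)=-\frac{\Gamma(1+u)\sin\pi u}{\pi}\int_0^\infty e^{-t}(e^{t\Delta}\psi)(x)\,t^{-1-u}\,dt,$$

where $\Gamma$ now denotes the Gamma function. Indeed, the prefactor equals $1/\Gamma(-u)$, so for $\operatorname{Re}u<0$ this is the usual formula for Bessel potentials. Both sides are entire in $u$, because $(e^{t\Delta}\psi)(x)$ vanishes to infinite order at $t=0$. Hence (S) holds exactly when $\sin\pi u\ge0$. For instance, $d=1$, $u=\frac32$ and $\tau=\frac52$ give the exponent $\frac7{30}$, while the minimax exponent is $\frac5{18}$.

**Remark 4.8.** The loss is caused by the constraint, although the true solution satisfies it. Replace $Ff\ge0$ in (2) by $Ff\ge-\delta/2$. The proof of Lemma 4.1 then applies for small $\alpha$ with $\mu=0$ and $g'=g^\dagger-\alpha\gamma\Pi_hw$. For $u<\tau<2u$ it gives $\eta\lesssim h^s$, and so the minimax rate, in line with the higher order theory of [9, 12, 13].

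Theorem 4.6 shows that the limit $u$ on the smoothness in [11] is a property of the estimator, and no sharper source condition or deviation inequality can remove it under the hypothesis $F(\mathscr B)\ge0$ alone. Since part (ii) holds for all $\alpha$ simultaneously, no data-driven parameter choice removes it either. The theorem concerns the domain (2) and a fixed offset. It makes no claim about smaller domains such as $\{f\ge0\}$, or about the case $d=1$, $u\le1$.
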